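# ON THE RANDOMLY STARTED SAKAWA-SHINDO ALGORITHM: GLOBAL OPTIMA FOR RAPIDLY MIXING QUANTUM SYSTEMS ON A NEARLY MINIMAL HORIZON

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The algorithm of Sakawa and Shindo, known in quantum control as Krotov's method, is applied to a closed $N$-level system with bounded controls and a terminal criterion. The task is to steer $k$ orthonormal vectors to a given target, with $k\le N/2$, or $k=N$ up to a global phase. Suppose that the number of controls, the inverse of their strength, and the second-order mixing time under random controls are polynomial in $\log N$. We show that, with a suitable step and a random start, a horizon $kN(\log N)^{O(1)}$ suffices. For each target, with probability tending to one as $N$ grows, the first iteration makes the error smaller than any power of $1/N$, and the iterates converge uniformly to an exact solution. If the horizon is divided by a suitable factor $N^{o(1)}$, most targets cannot be approached by any control. The hypotheses hold for a chain of qubits with local controls and controlled nearest-neighbour couplings.

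## I - INTRODUCTION

The algorithm of Y. Sakawa and Y. Shindo [2] integrates the costate backwards, then builds the new control and the new state together in one forward pass. J.F. Bonnans [1] proved that its projected gradients tend to zero. He obtained optimal controls only for convex problems, and showed that, as the step tends to zero, an iteration is equivalent to a projected gradient step.

For bilinear quantum systems the same iteration is in common use under the name of Krotov's method [3]. These problems are not convex, yet local methods often solve them globally [6]. Experiments with gradient descent suggest that this happens once the number of parameters reaches the dimension of the set of targets [7].

The known theorems are weaker. Monotonic schemes converge to critical points [5]. Global convergence of gradient descent is proved in [8] assuming that there are no singular points and that the iterates do not escape to infinity. It is proved in [11] for a gradient flow with Haar distributed layers and a number of parameters polynomial in the dimension. The closest work is that of Pereira da Silva, Silveira and Rouchon [9] (see also [10]), whose Lyapunov variant of the iteration converges to an exact solution from generic seeds when the horizon is large enough. We know of no global convergence theorem for such a method on a horizon nearly linear in the dimension.

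The results of this paper are as follows. They concern the transfer of $k\le N/2$ vectors of $\mathbb C^N$, or the synthesis of a full gate ($k=N$) up to a phase. The number $\Lambda$, defined in (2.7), bounds $\log N$, the number of controls, their inverse strength and a mixing time.

- For any target, a random start, a step $\varepsilon\le\Lambda^{-C_0}$ and a horizon $T\ge kN/\varepsilon^2$, the algorithm converges to an exact solution with probability at least $1-C(\varepsilon^{1/4}+1/N)$. The error is already exponentially small after one iteration.

- $\Lambda$ can be estimated by a reachability condition. For a controlled chain of $n$ qubits it is polynomial in $n$.

- When $\Lambda$ is polynomial in $\log N$, the resulting horizon is optimal up to a factor $N^{o(1)}$, among all admissible controls.

The mechanism is that one forward pass follows, in operator norm, a whole trajectory of a matrix Riccati equation. The reading of this pass as a tracking procedure is due to [4]. Random initial controls are used in [9], [13], and descent along random directions drawn from 2-designs in [12].

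## II - DEFINITION OF THE ALGORITHM AND MAIN RESULT

Let $N\ge2$, $d=kN$, and let $\mathcal S$ be the set of complex $N\times k$ matrices with $Y^*Y=I$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and
$$\langle Y,Y'\rangle=\tfrac1k\operatorname{Re}\operatorname{tr}(Y^*Y'),\qquad |Y|^2=\langle Y,Y\rangle .$$
The space $\mathfrak g$ of traceless skew-Hermitian $N\times N$ matrices carries the scalar product $(X,X')=\operatorname{tr}(X^*X')/N$. For $y\in\mathcal S$, $\Pi_y$ is the orthogonal projection onto $\mathfrak gy$.

Given $A,B_1,\dots,B_m\in\mathfrak g$ and $Y_0,W\in\mathcal S$, the system and the criterion are
$$\dot Y=A_{u(t)}Y,\quad Y(0)=Y_0,\qquad A_u=A+\sum_ju_jB_j,\tag{2.1}$$
$$J(u)=1-\langle W,Y(T)\rangle=\tfrac12|Y(T)-W|^2 .\tag{2.2}$$
Admissible controls are measurable with values in $[-1,1]^m$. Minimizing the augmented Hamiltonian of [1] gives the following iteration.

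*Algorithm 1*

0) Choose $u^0$ and $\varepsilon>0$. Set $\nu=0$.

1) Solve
$$\dot P=A_{u^\nu(t)}P,\qquad P(T)=W.\tag{2.3}$$

2) Compute together $u^{\nu+1}$ and its state $Y$ from (2.1) and
$$u_j^{\nu+1}(t)=\operatorname{proj}_{[-1,1]}\big(u_j^\nu(t)+\varepsilon\langle P(t),B_jY(t)\rangle\big).\tag{2.4}$$

3) Increase $\nu$ by one and return to 1. □

The feedback (2.4) is Lipschitz in $Y$, so the sequence is uniquely defined. Our first two hypotheses are:

(2.5) $\|A\|+\sum_j\|B_j\|\le1$, $T$ is an integer, and either $k\le N/2$ or $k=N$.

(2.6) $u^0=\xi_i$ on $[i,i+1)$, where the coordinates $\xi_{ij}$ are independent with density $p(x)=2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. If $k=N$, the target is first multiplied by an independent uniform phase, and is still denoted by $W$.

For unitary $U$, define an isometry of $\mathfrak g\otimes\mathfrak g$ by $\rho(U)(X\otimes X')=U^*XU\otimes U^*X'U$. Put $\mathcal K=\mathbb E\rho(\exp A_{\xi_0})$, and let $\mathcal K_\infty$ be the Haar average of $\rho$. If $(X_r)$ is an orthonormal basis of $\mathfrak g$, Schur's lemma gives
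$$\mathcal K_\infty(X\otimes X')=(X,X')\,\Omega,\qquad \Omega=\frac1{N^2-1}\sum_rX_r\otimes X_r .$$
Let $\beta=\sum_j(B_j,B_j)$. The last hypothesis is:

(2.7) $\Lambda\ge\max(2,m,\log N,1/\beta)$, and $\|\mathcal K^{n_0}-\mathcal K_\infty\|\le\frac12$ for some integer $n_0\le\Lambda$.

When $k=N$, $\det Y$ is conserved and a global phase has no physical meaning. We therefore measure the error by
$$J_*=J\ \text{ if }k\le N/2,\qquad J_*(u)=1-\tfrac1N|\operatorname{tr}(W^*Y(T))|\ \text{ if }k=N .$$

*Theorem 2.1.*

There are absolute positive constants $C_0,C,c$ with the following property. Assume (2.5) to (2.7), $\varepsilon\le\Lambda^{-C_0}$ and $T\ge d/\varepsilon^2$. Then, for any $Y_0$ and any target, with probability at least $1-C(\varepsilon^{1/4}+1/N)$:

(i) $J_*(u^1)\le\exp(-c\beta\varepsilon T/d)$;

(ii) $u^\nu$ converges geometrically in $L^\infty(0,T)$ to an admissible control $\bar u$ with $J_*(\bar u)=0$. □

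The proof occupies Sections III and IV and the annex. Throughout, $c$ and $C$ are absolute constants which may change, and $C_0$ is chosen last. Thus $\varepsilon$ is small, and any fixed power of $\Lambda$ is at most a small power of $1/\varepsilon$. Enlarging $C$, we may suppose that $N$ is large. Put
$$L=\lceil d\varepsilon^{-3/2}\rceil\le T/2,\qquad\eta=\varepsilon^{1/5},\qquad \ell=n_0\lceil4\log_2N\rceil\le7\Lambda^2 .$$
A quantity is *negligible* if it is at most $\exp(-\varepsilon^{-c})$. It remains so after multiplication by $L^C$. An event is negligible if its probability is.

Consider an iteration in which the projection in (2.4) is inactive; the first one always has this property. Let $R(t,t')$ be the propagator of the old control, and set
$$Z=P^*Y,\quad H=\tfrac12(Z+Z^*),\quad x(X)=\langle P,XY\rangle,\quad a=x(I),\quad v_j=\varepsilon x(B_j).$$
Then $|v|\le\varepsilon$, and for $t'\le t$
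$$\dot Z=\sum_jv_jP^*B_jY,\qquad \dot a=\frac{|v|^2}{\varepsilon},\qquad\|Y(t)-R(t,t')Y(t')\|\le\int_{t'}^t|v| .\tag{2.8}$$
The initial value of $Z$ in an iteration is its final value in the preceding one.

*Lemma 2.1.*

Let $R$ be a product of at least $\ell$ independent factors $\exp A_{\xi_i}$. For $y\in\mathcal S$, $X\in\mathfrak g$ and any $N\times k$ matrix $w$,
$$\frac{(X,X)|\Pi_yw|^2}{4d}\le\mathbb E\langle R^*XRy,w\rangle^2\le\frac{2(X,X)|\Pi_yw|^2}{d}.$$
For any traceless complex $X$, $\ \mathbb E\langle y,R^*XRw\rangle^2\le C\|X\|^2|w|^2/d$. □

*Proof*

For the first assertion we may take $w\in\mathfrak gy$. Write $w=yw_1+w_2$, with $w_1$ skew-Hermitian and $y^*w_2=0$. If $k=N$, then $\operatorname{tr}w_1=0$. The $\mathfrak g$-component $X_w$ of $wy^*$ satisfies
$$\|X_w\|_F^2=\|w_1\|_F^2+\tfrac12\|w_2\|_F^2-\tfrac1N|\operatorname{tr}w_1|^2\in\big[\tfrac k2|w|^2,\ k|w|^2\big].$$
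The linear form $f(X)=\langle Xy,w\rangle$ has squared norm $|f|^2=N\|X_w\|_F^2/k^2$. For $n\ge\ell$ we have $\|\mathcal K^n-\mathcal K_\infty\|\le N^{-4}$. Hence the expectation $(f\otimes f)\mathcal K^n(X\otimes X)$ equals $(X,X)|f|^2$ times a number between $1/(2N^2)$ and $2/N^2$. This proves the first assertion. For the second, write $X=X'+iX''$ with $X',X''\in\mathfrak g$. □

## III - THE AVERAGED EQUATION OF ONE ITERATION

In this section $P(0)\in\mathcal S$ is fixed, and $P$ solves the costate equation forwards with the control $u^0$. We denote by $\mathcal F_i$ the $\sigma$-algebra of $\xi_0,\dots,\xi_{i-1}$. Define
$$\kappa=\frac{\varepsilon\beta N}{2k(N^2-1)},\qquad\omega=\frac{\operatorname{Im}\operatorname{tr}Z}{N},\qquad F(Z)=I-Z^2+2i\omega Z,$$
$$\mathcal E(t)=Z(t)-Z(0)-\kappa\int_0^tF(Z).$$
We need $\mathcal E$ to be small in operator norm, because a single eigenvalue $-1$ of $Z$ is enough to produce a saddle point.

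*Proposition 3.1.*

Let $Y,\tilde Y$ solve (2.1), (2.4) with $\nu=0$, the same $P$, and fixed initial values in $\mathcal S$. Let $r>0$. Outside a negligible event,
$$\|\mathcal E(t)-\tilde{\mathcal E}(t)\|\le\eta r$$
for every $t\le L$ such that $\|Y-\tilde Y\|\le r$ on $[0,t]$. □

The choice $\tilde Y=P$ has $\tilde{\mathcal E}=0$. With $r=2$ it gives, outside a negligible event,
$$\|\mathcal E(t)\|\le2\eta,\qquad0\le t\le L.\tag{3.1}$$

The proof uses a corrector, as in the perturbed test function method [14]. Here the corrector must also absorb the scalar part of the feedback. Let $\|\cdot\|_\wedge$ be the norm on $\mathfrak g\otimes\mathfrak g$ whose unit ball is the convex hull of the $X\otimes X'$ with $\|X\|,\|X'\|\le1$. It is invariant under $\rho$. By the singular value decomposition, it lies between the Euclidean norm and $N^2$ times that norm. Define $\mathcal A_\xi$, $Q$ and $\mathcal Q$ by
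$$e^{\theta\mathcal A_\xi}=\rho(e^{\theta A_\xi}),\qquad Q=\sum_jB_j\otimes B_j,\qquad\mathcal Q(X\otimes X')=\sum_j(X,B_j)B_j\otimes X'.$$
In this norm $Q$ and $\mathcal Q$ are bounded by $1$. Also $\|\Omega\|_\wedge\le2$, since some $X\in\mathfrak g$ has $\|X\|=1$ and $(X,X)\ge\frac12$.

*Lemma 3.1.*

For $|b|\le\varepsilon$ there are power series $\Gamma(\theta,\xi,b)=\sum b^n\Gamma_n(\theta,\xi)$ and $\gamma(b)=\sum b^n\gamma_n$, with $\gamma_0=\beta$ and $\|\Gamma_n\|_\wedge+|\gamma_n|\le(C\ell)^{n+1}$, such that for $\theta\in[0,1]$
$$\partial_\theta\Gamma+\mathcal A_\xi\Gamma-b\mathcal Q\Gamma=\gamma\Omega-Q,\qquad\Gamma(1,\xi,b)=\bar\Gamma(b):=\mathbb E\,\Gamma(0,\xi_0,b).\quad\square\tag{3.2}$$

*Proof of Lemma 3.1.*

Solve the equation backwards from an unknown $\bar\Gamma\in\ker\mathcal K_\infty$. This gives $\Gamma(0)=S_b\bar\Gamma+S'_b(Q-\gamma\Omega)$, where $S_0=e^{\mathcal A_\xi}$ and $S'_0=\int_0^1e^{\theta\mathcal A_\xi}d\theta$. By Duhamel's formula, the coefficients of $b^n$ in $S_b,S'_b$ have norm at most $1/n!$, and the same is true at every $\theta$. The boundary condition becomes
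$$(I-\mathbb ES_b)\bar\Gamma+\gamma\,\mathbb ES'_b\Omega=\mathbb ES'_bQ .$$
For $b=0$ the left side is $(I-\mathcal K)\bar\Gamma+\gamma\Omega$. In the norm $\|\cdot\|_\wedge$, $\mathcal K$ is a contraction, and $\mathcal K^\ell$ has norm at most $N^{-2}$ on $\ker\mathcal K_\infty$. So this map of $(\bar\Gamma,\gamma)$ has an inverse of norm at most $C\ell$. Applying $\mathcal K_\infty$ gives $\gamma_0=\beta$. The Neumann series gives the other coefficients and their bounds. □

*Proof of Proposition 3.1.*

Let $X^\circ$ denote the traceless part of $X$. Define two linear maps of a tensor by
$$\{X\otimes X'\}=x(X)P^*X'Y,$$
$$\mathcal R(X\otimes X')=\sum_jx(B_j)\Big(x\big((XB_j)^\circ\big)P^*X'Y+x(X)P^*X'B_jY\Big).$$
Then $\dot Z=\varepsilon\{Q\}$. The sum $\sum_rx(X_r)X_r$ is $-N/k$ times the $\mathfrak g$-component of $YP^*$, which is $\frac12(YP^*-PY^*)-i\omega I$. Hence $\varepsilon\beta\{\Omega\}=\kappa F(Z)$. Since $XB_j=-(X,B_j)I+(XB_j)^\circ$, a constant tensor $\Gamma$ satisfies
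$$\frac d{dt}\{\Gamma\}=\{\mathcal A_{u^0(t)}\Gamma-\varepsilon a\,\mathcal Q\Gamma\}+\varepsilon\mathcal R(\Gamma).$$
At time $t=i+\theta$ take $\Gamma=\Gamma(\theta,\xi_i,b)$ with $b=\varepsilon a(t)$. By (2.8) and (3.2),
$$\mathcal E(t)=\varepsilon\{\bar\Gamma\}(0)-\varepsilon\{\Gamma\}(t)+\sum_{0\le i\le t}M_i+\int_0^t\Big(\varepsilon(\gamma-\beta)\{\Omega\}+\varepsilon^2\mathcal R(\Gamma)+\varepsilon^3\sum_jx(B_j)^2\{\partial_b\Gamma\}\Big).\tag{3.3}$$
The jumps $M_i=\varepsilon\{\Gamma(0,\xi_i,b)-\bar\Gamma(b)\}(i)$ have zero mean given $\mathcal F_i$.

We now subtract the same identity for $\tilde Y$. We may assume $\|Y(0)-\tilde Y(0)\|\le r$. Let $[0,t_*]$ be the largest such interval in $[0,L]$ on which $\|Y-\tilde Y\|\le r$, and put
$$z_t(X)^2=x(X)^2+\tilde x(X)^2+r^{-2}\big(x(X)-\tilde x(X)\big)^2 .$$
Each $\Gamma_n(\theta,\xi)/(C\ell)^{n+1}$ is the mean of a random $X\otimes X'$ with $\|X\|,\|X'\|\le1$, whose law we choose measurably in $(\theta,\xi)$. Draw $n$ with probability $2^{-n-1}$, then this $X$, then $j$ uniformly, and finally one of $X$, $B_j$, $(XB_j)^\circ$ uniformly. The result is traceless, of norm at most $2$. Call its law $\mu_{\theta,\xi}$, let $\bar\mu=\mathbb E\mu_{0,\xi_0}$, and set
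$$\sigma(t)=\int z_t^2\,d\mu_{\theta,\xi_i},\qquad\sigma_i=\int z_i^2\,d\bar\mu .$$

Write $\lesssim$ for an inequality up to a factor $\Lambda^C$. Up to time $t_*$ we have $|b-\tilde b|\le\varepsilon r$. The geometric decay in Lemma 3.1 dominates the weights $2^n$, even after two differentiations in $b$. Each of the last two integrands in (3.3) contains two factors $x(\cdot)$ with traceless arguments, and $M_i$ contains one. Changing one factor at a time, we find for $t,i\le t_*$ that the differences between the two identities are $\lesssim\varepsilon r$ for the boundary terms and $\lesssim\varepsilon^2r(1/d+\sigma(t))$ for the integrands. In the same way,
$$\|M_i-\tilde M_i\|\lesssim\varepsilon r,\qquad\mathbb E\big(\|M_i-\tilde M_i\|^2\,|\,\mathcal F_i\big)\lesssim\varepsilon^2r^2\sigma_i.\tag{3.4}$$

We claim that, outside a negligible event,
$$\int_0^{t_*}\sigma+\sum_{i\le t_*}\sigma_i\lesssim L/d.\tag{3.5}$$
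Times before $\ell$ contribute at most $C\ell$. For $i\ge\ell$ and $t\in[i,i+1)$, put $R=R(t,i-\ell)$. Define $\sigma^\circ(t),\sigma_i^\circ$ as above, with $z_{i-\ell}(R^*XR)$ in place of $z_t(X)$. Apply Duhamel's formula to $Y$, $\tilde Y$ and $Y-\tilde Y$, and use $\sum_jz_t(B_j)^2\le3m\sigma(t)$. For $t\le t_*$ this gives
$$\sigma(t)\le2\sigma^\circ(t)+Cm\ell\varepsilon^2\int_{i-\ell}^t\sigma,$$
and likewise for $\sigma_i$. After summation, the last terms are absorbed by the left side of (3.5).

The variable $\zeta_i=1_{t_*\ge i-\ell}\big(\sigma_i^\circ+\int_i^{i+1}\sigma^\circ\big)$ lies in $[0,C]$ and is $\mathcal F_{i+1}$-measurable. Lemma 2.1, applied conditionally on $\mathcal F_{i-\ell}$ and $\xi_i$, gives $\mathbb E(\zeta_i|\mathcal F_{i-\ell})\le C/d$. So $\mathbb E\exp\sum\zeta_i\le e^{CL/d}$ when $i\le L$ runs over one residue class modulo $\ell+1$. Markov's inequality proves (3.5), except with probability $(\ell+1)e^{-L/d}$.

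By (3.5), the boundary terms and the integrals differ by $\lesssim\varepsilon^{1/2}r$. For the jumps we use the matrix Freedman inequality [15]. It states that a $k\times k$ martingale with increments of norm at most $\alpha$ reaches norm $x$, while the sum of the conditional mean squared norms of its increments is at most $V$, with probability at most
$$2k\exp\big(-x^2/(2V+2\alpha x/3)\big).$$
By (3.4) and (3.5) we may take $\alpha\lesssim\varepsilon r$ and $V\lesssim\varepsilon^{1/2}r^2$. For $x=\eta r/2$ the probability is negligible. □

## IV - CONVERGENCE OF THE ALGORITHM

We first show that the forward pass avoids all the saddle points.

*Lemma 4.1.*

Suppose that $P(0)$ is uniform on $\mathcal S$ and independent of the $\xi_i$. There is a deterministic $t_0\le L/3$ such that $H(t_0)\ge\frac34$, except with probability $C/N$ plus a negligible term. □

*Proof of Lemma 4.1.*

We use the time $s=\kappa t$; note that $\kappa L\ge\varepsilon^{-1/3}$. Put $Z_0=Z(0)$, $\lambda=\tanh s$ and $\delta=\eta+N^{-1/2}$. If $f$ is 1-Lipschitz on $U(N)$ for $\|\cdot\|_F$, then under Haar measure ([16], Chapter 5)
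$$\mathbb P(|f-\mathbb Ef|\ge x)\le Ce^{-cNx^2}.\tag{4.1}$$
The function $\operatorname{tr}Z_0^j$ is $j\sqrt k$-Lipschitz, and has mean zero by phase invariance. Hence, except with probability $Ce^{-cN}$,
$$|\operatorname{tr}Z_0^j|\le j^2\sqrt N\quad\text{for all }j\ge1.\tag{4.2}$$
The equation $\bar Z'=I-\bar Z^2$, $\bar Z(0)=Z_0$, is solved by the contraction
$$\bar Z=(Z_0+\lambda)(I+\lambda Z_0)^{-1}=\lambda+(1-\lambda^2)\sum_{j\ge1}(-\lambda)^{j-1}Z_0^j .$$
By (4.2), $|\operatorname{tr}\bar Z^n-k\lambda^n|\le Ce^{Cs}\sqrt N$ for $n=1,2$. In particular $|\omega|\le\|Z-\bar Z\|+Ce^{Cs}\delta$. Gronwall's inequality and (3.1) then give, for an absolute $C_1$,
$$\|Z-\bar Z\|+\tfrac1N|\operatorname{tr}Z-k\lambda|+\tfrac1N|\operatorname{tr}Z^2-k\lambda^2|\le Ce^{C_1s}\delta.\tag{4.3}$$

*Case $k\le N/2$.* The unit sphere of $\mathbb C^k$ has an $r$-net with at most $(3/r)^N$ points. If $P(0)+Y_0$ has a singular value below $r$, one of these points is sent to a vector of length at most $3r$. This has probability at most $(3/r)^N(Cr)^{2N-1}\le e^{-N}$ for a small absolute $r$. Otherwise $H(0)\ge-1+r^2/2$, so
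$$\|I-\bar Z\|=(1-\lambda)\|(I-Z_0)(I+\lambda Z_0)^{-1}\|\le4(1-\lambda)/r^2 .$$
This is at most $\frac18$ at an absolute time $s_0$, and (4.3) concludes.

*Case $k=N$.* Now $Z$ is unitary, and $Z_0$ typically has eigenvalues within about $1/N$ of $-1$. The estimate (3.1) cannot locate them. We shall instead rotate the initial phase and count the eigenvalues by their winding.

Write $\tau=\operatorname{tr}/N$, $h=2\pi N^{-4}$ and $s_0=\log N$. Let $Z^{(j)}$ correspond to the initial state $e^{ijh}Y_0$, with $j$ taken modulo $N^4$. These processes have the same law, and (4.2) holds for all of them as soon as it holds for one. Outside a negligible event, (3.1) holds for each of them. Outside a negligible event, Proposition 3.1 also holds for each consecutive pair and each $r=2he^{2n}$, $n=1,\dots,\lceil s_0\rceil$. We work where all these estimates hold.

Fix $Z=Z^{(j)}$ and $\tilde Z=Z^{(j+1)}$. Put $D=\tilde Z-Z$ and
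$$\bar D=\tfrac{ih}4\big(e^{-2s}(I+Z)^2-e^{2s}(I-Z)^2\big)=ih(\cosh2s-H\sinh2s)Z,\qquad\Delta=D-\bar D .$$
We claim that
$$\|\Delta(s)\|\le he^{2s}/100,\qquad0\le s\le s_0.\tag{4.4}$$
Since $\|\bar D\|\le he^{2s}$, it suffices by continuity to prove this as long as $\|D\|\le2he^{2s}$. On that interval $\|D\|\le\delta$ and $\|\mathcal E-\tilde{\mathcal E}\|\le C\eta he^{2s}$. The determinants are conserved, so $\operatorname{tr}\log(I+DZ^*)$ keeps its initial value $iNh$. Therefore
$$\tau(DZ^*)=ih+O(\|D\|^2).\tag{4.5}$$

We have
$$F(\tilde Z)-F(Z)=-ZD-DZ-D^2+2i\tilde\omega D+2i\operatorname{Im}\tau(D)\,Z .$$
In the first expression of $\bar D$, replace $Z$ by $Z-\mathcal E$, whose derivative is $F(Z)$. This changes $\bar D$ by $O(\eta he^{2s})$. The new expression has derivative $-Z\bar D-\bar DZ+O(he^{2s}(\eta+|\omega|))$. Subtracting the two integral equations gives
$$\|\Delta(s)\|\le2\int_0^s\big(\|\Delta\|+|\operatorname{Im}\tau(D)|\big)+Che^{2s}\Big(\delta+\max_{[0,s]}(|\omega|+|\tilde\omega|)\Big).\tag{4.6}$$

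Define $s_1$ by $e^{(C_1+2)s_1}=\delta^{-1/2}$. For $s\le s_1$, (4.3) and the identity $2\lambda\cosh2s=(1+\lambda^2)\sinh2s$ give
$$|\omega|+|\tilde\omega|+h^{-1}e^{-2s}|\operatorname{Im}\tau(\bar D)|\le Ce^{C_1s_1}\delta .$$
Insert $|\operatorname{Im}\tau(D)|\le\|\Delta\|+|\operatorname{Im}\tau(\bar D)|$ in (4.6). Gronwall's inequality yields $\|\Delta\|+|\operatorname{Im}\tau(D)|\le Che^{2s}\delta^{1/2}$ for $s\le s_1$.

For $s\ge s_1$, (4.3) at $s_1$ and the monotonicity of $a$ give $1-a\le C\delta^c$, and likewise for $\tilde a$. Now $\tau((I-Z)^*(I-Z))=2(1-a)$ and $\tau(D)=\tau(DZ^*)+\tau(D(I-Z^*))$. Using (4.5) and $e^{-2s_1}\le\delta^c$, we obtain
$$|\omega|+|\tilde\omega|\le C\delta^c,\qquad|\operatorname{Im}\tau(D)|\le Che^{2s}\delta^c .$$
These two bounds thus hold on the whole interval. Then (4.6) gives $\|\Delta(s)\|\le C(1+s)\delta^che^{2s}$. Since $\delta^c\log N$ is small, (4.4) follows.

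Choose a smooth $\chi$ from the unit circle to $[0,1]$, equal to $1$ for $\operatorname{Re}z\le\frac34$ and to $0$ for $\operatorname{Re}z\ge\frac45$. Let $\bar\chi$ be its mean, and let $\psi$ be a real function on the circle with angular derivative $\chi-\bar\chi$. Expanding $\psi$ in Fourier series,
$$\tau\psi(\tilde Z)-\tau\psi(Z)=\tau\big((\chi(Z)-\bar\chi)(-iDZ^*)\big)+O(\|D\|^2).$$
On the support of $\chi$ we have $\cosh2s-\operatorname{Re}z\,\sinh2s\ge e^{2s}/10$. At $s=s_0$, (4.4) and (4.5) therefore give
$$\tau\psi(Z^{(j+1)})-\tau\psi(Z^{(j)})\ge\tfrac9{100}hN^2\,\tau\chi(Z^{(j)})-Ch .$$
The left sides sum to zero over $j$. So the average of $\operatorname{tr}\chi(Z^{(j)})$ is at most $C/N$, and $H^{(j)}(s_0)\ge\frac34$ for all but a proportion $C/N$ of the indices. As the processes have the same law, the lemma follows with $t_0=s_0/\kappa$. □

*Lemma 4.2.*

Suppose $H\ge\frac14$. Let $\varphi=0$ if $k\le N/2$. If $k=N$, let $\varphi$ be the mean of the arguments, in $(-\frac\pi2,\frac\pi2)$, of the eigenvalues of $Z$. Then $G=\cos\varphi-a$ satisfies
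$$c\,|Y-e^{i\varphi}P|^2\le G\le C|\Pi_PY|^2,\qquad|v|\le C\sqrt G .$$
Moreover $\varphi$ is constant as long as $H\ge\frac14$. □

*Proof of Lemma 4.2.*

If $k\le N/2$, then $G=\frac12|Y-P|^2=\frac1k\operatorname{tr}(I-H)$, while $\Pi_PY=Y-PH$ has squared norm $\frac1k\operatorname{tr}(I-H^2)$.

If $k=N$, let $V$ be the variance of the arguments. Taylor's formula gives $V/8\le G\le V/2$, and $|Y-e^{i\varphi}P|^2\le V$. The number $|\Pi_PY|^2$ is the variance of their sines, which is at least $V/16$. Conservation of $\det Z$ makes $\varphi$ constant.

In both cases $v_j=\varepsilon\langle P,B_j(Y-e^{i\varphi}P)\rangle$, which gives the bound on $v$. □

*Proof of Theorem 2.1.*

The backward equation (2.3) is the system $(-A,-B_j)$, which also satisfies (2.7), since $\mathcal K$ is replaced by its transpose. By Lemma A of the annex, and by the random phase when $k=N$, the law of $P(T-L)$ is within $C\varepsilon^{1/4}$ of the uniform law on $\mathcal S$ in total variation. It is independent of $\xi_0,\dots,\xi_{T-L-1}$. At this cost in probability, we may study the first iteration on $[0,T-L]$ as if $P(0)$ were uniform and independent of these variables.

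Suppose then that $H(t_0)\ge\frac34$ and that (3.1) holds. After $t_0$ we have $a\ge\frac34$, so $\omega^2\le1-a^2\le\frac7{16}$. Writing $Z=H+iS$, the Hermitian part of $F(Z)$ is
$$I-H^2+S^2-2\omega S\ge\tfrac9{16}-H^2 .$$
Let $\hat H$ be the Hermitian part of $Z-\mathcal E$. If its least eigenvalue first reached $\frac12$ after $t_0$, with unit eigenvector $e$, then $e^*\hat He$ would have derivative at least $\kappa\big(\frac9{16}-(\frac12+2\eta)^2\big)>0$ at that time. This is impossible. Hence $H\ge\frac13$ on $[t_0,L]$.

We next prove that $G$ decays. On any interval $[i,i+2\ell]$, let $x_i$ be the form $x$ at time $i$, and $R=R(t,i)$. By (2.8),
$$\int_i^{i+2\ell}\sum_jx_i(R^*B_jR)^2dt\le(2\varepsilon^{-2}+8\ell^2)\int_i^{i+2\ell}|v|^2\le\frac3\varepsilon\big(a(i+2\ell)-a(i)\big).\tag{4.7}$$
By Lemma 2.1, applied on the second half of the interval, the conditional mean of the left side given the past at time $i$ is at least $\ell\beta|\Pi_PY|^2(i)/(4d)$.

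Put $t_1=\lceil t_0\rceil\le L/2$, and let $\mathcal O_t$ be the event that $H\ge\frac13$ on $[t_1,t]$. On $\mathcal O_i$ we have $H\ge\frac14$ up to time $i+2\ell$, because $\|\dot Z\|\le\varepsilon$. By Lemma 4.2, $G$ stays nonnegative there, and its conditional mean is multiplied by at most $1-c\kappa\ell$. Thus
$$\mathbb E\big(G(t)1_{\mathcal O_t}\big)\le2e^{-c\kappa(t-t_1)},\qquad t_1\le t\le T-L.\tag{4.8}$$

By Markov's inequality, $G(L)$ is negligible outside a further negligible event. From then on $G$ is nonincreasing, and $\|Z-e^{i\varphi}I\|\le C\sqrt{kG}\le\frac14$ as long as $H\ge\frac14$. Since $\cos\varphi\ge a\ge\frac34$, continuity shows that $H\ge\frac12$ at all later times. This includes later iterations, as long as the projection is inactive. A second use of (4.8) gives, outside a negligible event,
$$G(T-L)\le e^{-c\kappa T}.\tag{4.9}$$
As $J_*(u^1)\le\frac12|Y(T)-e^{i\varphi}W|^2\le CG(T)$, this proves (i).

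We turn to (ii). For a control $u$ with propagator $R$, put $B_j^t=R(T,t)B_jR(T,t)^*$. Apply Lemma A to the backward system with $y=W$. Its vectors $e_{ij}$ are, up to sign, the integrals of $B_j^tW$ over unit intervals. So, outside a negligible event, the control $u^0$ satisfies
$$\int_{T-L}^T\sum_j\langle B_j^tW,w\rangle^2dt\ge\tfrac12|\Pi_Ww|^2\quad\text{for all }w,\tag{4.10}$$
even with $1$ in place of $\frac12$. If $|u-u^0|\le1/(8L^2)$ on $[T-L,T]$, each $B_j^t$ changes by at most $\|B_j\|/(4L)$. Hence (4.10) holds for all such $u$.

Let $G_\nu$ be the value of $G$ at the end of the iteration producing $u^\nu$. Suppose that $\nu\ge1$, that $u^\nu$ satisfies the preceding condition, and that $\|u^\nu-u^0\|_\infty\le\frac14$. The next projection is then inactive, and $v_j(t)=-\varepsilon\langle B_j^tW,R(T,t)Y(t)\rangle$. Taking $w=Y(T)$ in (4.10), and using (2.8) and Lemma 4.2, we get
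$$G_{\nu+1}\le C(\varepsilon^{-2}+L^2)\int_0^T|v|^2\le CL^2(G_\nu-G_{\nu+1}).$$
Thus $G_{\nu+1}\le(1-c/L^2)G_\nu$, while $\|u^{\nu+1}-u^\nu\|_\infty\le C\sqrt{G_\nu}$.

These increments sum to at most $CL^2\sqrt{G_1}$, which is negligible. By (4.9), $|u^1-u^0|$ is negligible on $[T-L,T]$, and it is at most $\varepsilon$ elsewhere. The assumptions on $u^\nu$ therefore hold for all $\nu$ by induction. The sequence converges geometrically, and $J_*(\bar u)\le C\lim G_\nu=0$. □

## V - SIZE OF THE HORIZON AND RELATIONS WITH THE GRADIENT METHOD

Hypothesis (2.7) can be checked with controls of our own choosing. Replacing $(A,B_j)$ by $(hA,hB_j)$ is only a change of time unit: in the original time, the initial control has mesh $h$ and the step is $h\varepsilon$.

*Proposition 5.1.*

Let $\|A\|+\sum\|B_j\|\le1$ and $T_*\ge1$. Suppose that some random admissible control on $[0,T_*]$ has a propagator $U$ with $\|\mathbb E\rho(U)-\mathcal K_\infty\|\le\frac12$. Let $q=\lceil C_2mT_*^3\rceil$, with $C_2$ a large absolute constant, and $h=T_*/q$. Then the system $(hA,hB_j)$ satisfies $\|\mathcal K^{n_0}-\mathcal K_\infty\|\le\frac12$ for some $n_0\le Cmq^2$. □

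*Proof*

Let $\mathcal B_j$ be the skew-adjoint generator of $\rho(e^{tB_j})$, and $\varsigma>0$ the variance of $\xi_{ij}$. Taylor's formula gives $\mathcal K^{\top}\mathcal K=I+\varsigma h^2\sum\mathcal B_j^2+O(h^3)$. Take a tensor $\Gamma\perp\Omega$ of Euclidean norm one, and put $V=h\sum_{i<q}\sum_j|\mathcal B_j\mathcal K^i\Gamma|^2$. Then
$$1-|\mathcal K^q\Gamma|^2\ge h(\varsigma V-CT_*h).$$
The propagator $U'$ of any admissible control over a time $h$ satisfies $|\rho(U')\Gamma'-\mathcal K\Gamma'|\le h\sum_j|\mathcal B_j\Gamma'|+Ch^2|\Gamma'|$ for all $\Gamma'$. Telescoping over $q$ intervals and taking the mean, we obtain
$$|\mathcal K^q\Gamma|\le\tfrac12+(mT_*V)^{1/2}+CT_*h .$$
Here $T_*h\le1/(C_2mT_*)$. If $V\le1/(16mT_*)$, the second inequality gives $|\mathcal K^q\Gamma|\le\frac78$. Otherwise the first gives $|\mathcal K^q\Gamma|\le1-c/(mq)$. It remains to take a power of order $mq$. □

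The next bound is a counting argument in the spirit of [19].

*Proposition 5.2.*

Assume (2.5) and $1\le T\le d\exp\big(-C\sqrt{\log d\,\log(m+1)}\big)$, with $C$ large enough. The targets $W$ for which some admissible control gives $|\operatorname{tr}(W^*Y(T))|\ge k/2$ have uniform measure at most $Ce^{-cd}$. □

*Proof*

The hypothesis forces $m+1\le d$. Put $r=\lceil(\log d/\log(m+1))^{1/2}\rceil$ and $q=\lceil(100T)^{1/r}\rceil$. On an interval of length $1/q$, the propagator is within $q^{-r-1}\le1/(100Tq)$ of its Dyson series of order $r$. This series is a combination, with coefficients in $[-1,1]$, of at most $n=(m+1)^{r+1}$ fixed matrices of norm at most one.

Classify the controls by placing these coefficients, on each of the $Tq$ intervals, in cells of length $1/(100Tqn)$. Two controls of one class have final states within $\frac14$ of each other. The logarithm of the number of classes is at most
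$$Tqn\log(300Tqn)\le T\exp\big(C_3\sqrt{\log d\,\log(m+1)}\big),$$
with $C_3$ absolute. For fixed $Y$, (4.1) shows that $|\operatorname{tr}(W^*Y)|\ge k/4$ has probability at most $Ce^{-cd}$. A union bound concludes. □

As an example, consider a chain of $n\ge2$ qubits. Here $N=2^n$, $A=0$, $m=3n-1$, and the $B_j$ are $i/m$ times the Pauli matrices $\sigma^x_l$, $\sigma^z_l$ and $\sigma^z_l\sigma^z_{l+1}$.

*Theorem 5.1.*

For this chain, let $k\le N/2$ or $k=N$. There are a time unit $h$ and a step $\varepsilon$, both at least $n^{-C}$, such that, for any target and the random start (2.6), the conclusions of Theorem 2.1 hold with probability at least $1-C/n$ for every integer $T\ge kNn^C$. If $1\le T\le kN\exp(-C\sqrt{n\log n})$, then $\inf J_*\ge\frac12$ for all targets outside a set of measure $Ce^{-ckN}$. □

*Proof*

A uniform element $U$ of the Clifford group satisfies $\mathbb E\rho(U)=\mathcal K_\infty$ [17]. Each element is a product of $O(n^2)$ Hadamard, phase and CNOT gates [18]. Using swaps, it is therefore, up to a phase, a product of $O(n^3)$ rotations $\exp(\pm\frac\pi4mB_j)$. Proposition 5.1 applies with $T_*=O(n^4)$.

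The rescaled system has $\beta=h^2/m$, so (2.7) holds with $\Lambda=n^C$. Apply Theorem 2.1 with $\varepsilon=\min(\Lambda^{-C_0},n^{-4})$, and then Proposition 5.2. □

*Remark 5.1.*

Circuits of size $O(4^n)$ can also be built by algebraic factorizations adapted to particular gates [22]. Algorithm 1 uses no factorization. The Clifford circuits above appear only in the proof. □

*Remark 5.2.*

The equivalence with the gradient method in [1] concerns $\varepsilon\to0$ with $T$ fixed. It does not extend to our regime. For the chain, at an interior control with $J=0$, the Hessian of $J$ in $L^2$ is nonnegative, with rank at most $2d$ and trace $\int_0^T\sum|B_jY|^2=\beta T$. It thus has an eigenvalue at least $\beta/(2\varepsilon^2)>2/\varepsilon$. With the same step, the gradient method is linearly unstable at every such optimal control. □

## VI - CONCLUSION

For closed quantum systems satisfying (2.5) to (2.7), the simultaneous computation of the control and of the state makes the Sakawa-Shindo algorithm a global method with high probability. One pass almost solves the problem, and the following ones converge to an exact solution, up to a phase for full gates. When $\Lambda$ is polynomial in $\log N$, the horizon needed is nearly the shortest on which most targets can be approached.

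We have not optimized $C_0$, and the probability bound is informative only for large $N$. A problem with $N/2<k<N$ is covered, up to a phase, by completing it to a full gate. Running costs and dissipative systems are not treated.

REFERENCES

[1] J.F. BONNANS, On an algorithm for optimal control using Pontryagin's maximum principle. INRIA Research Report 254, 1983.

[2] Y. SAKAWA - Y. SHINDO, On global convergence of an algorithm for optimal control. IEEE Trans. AC-25, pp. 1149-1153, 1980.

[3] J.P. PALAO - R. KOSLOFF, Optimal control theory for unitary transformations. Phys. Rev. A 68, 062308, 2003.

[4] J. SALOMON - G. TURINICI, On the relationship between the local tracking procedures and monotonic schemes in quantum optimal control. J. Chem. Phys. 124, 074102, 2006.

[5] L. BAUDOUIN - J. SALOMON, Constructive solution of a bilinear optimal control problem for a Schrödinger equation. arXiv:0804.1711.

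[6] H. RABITZ - M. HSIEH - C. ROSENTHAL, Quantum optimally controlled transition landscapes. Science 303, pp. 1998-2001, 2004.

[7] B.T. KIANI - S. LLOYD - R. MAITY, Learning unitaries by gradient descent. arXiv:2001.11897.

[8] M. WIEDMANN - D. BURGARTH - G. DIRR - T. SCHULTE-HERBRÜGGEN - E. MALVETTI - C. ARENZ, On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295.

[9] P.S. PEREIRA DA SILVA - H.B. SILVEIRA - P. ROUCHON, Fast and virtually exact quantum gate generation in U(n) via iterative Lyapunov methods. Int. J. Control 94, 2021.

[10] P.S. PEREIRA DA SILVA - P. ROUCHON, Gate generation for open quantum systems via a monotonic algorithm with time optimization. arXiv:2403.20028.

[11] X. YOU - S. CHAKRABARTI - X. WU, A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481.

[12] A.B. MAGANN - S.E. ECONOMOU - C. ARENZ, Randomized adaptive quantum state preparation. Phys. Rev. Research 5, 033227, 2023.

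[13] P. GASSIAT - F. SUCIU, A gradient flow on control space with rough initial condition. arXiv:2407.11817.

[14] H.J. KUSHNER, Approximation and weak convergence methods for random processes. MIT Press, 1984.

[15] J.A. TROPP, Freedman's inequality for matrix martingales. Electron. Commun. Probab. 16, pp. 262-270, 2011.

[16] E. MECKES, The random matrix theory of the classical compact groups. Cambridge University Press, 2019.

[17] C. DANKERT - R. CLEVE - J. EMERSON - E. LIVINE, Exact and approximate unitary 2-designs and their application to fidelity estimation. Phys. Rev. A 80, 012304, 2009.

[18] S. AARONSON - D. GOTTESMAN, Improved simulation of stabilizer circuits. Phys. Rev. A 70, 052328, 2004.

[19] D. POULIN - A. QARRY - R. SOMMA - F. VERSTRAETE, Quantum simulation of time-dependent Hamiltonians and the convenient illusion of Hilbert space. Phys. Rev. Lett. 106, 170501, 2011.

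[20] M. HAIRER - J.C. MATTINGLY, Ergodicity of the 2D Navier-Stokes equations with degenerate stochastic forcing. Ann. of Math. 164, pp. 993-1032, 2006.

[21] N.S. PILLAI - A. SMITH, Kac's walk on rotation matrices mixes in $n^2\log n$ steps. arXiv:2604.23828.

[22] V.V. SHENDE - S.S. BULLOCK - I.L. MARKOV, Synthesis of quantum-logic circuits. IEEE Trans. CAD 25, pp. 1000-1010, 2006.

ANNEX

We keep the hypotheses and conventions of Section II. The method below compensates a variation of the initial state by an adapted variation of the noise, as in [20]. A discrete Malliavin calculus is used for the mixing of Kac's walk in [21].

Let $y\in\mathcal S$, let $R_i=R(i,0)$ be the propagator of $u^0$, and put
$$\Theta_j(\xi)=\int_0^1e^{-\theta A_\xi}B_je^{\theta A_\xi}d\theta,\qquad e_{ij}=R_i^*\Theta_j(\xi_i)R_iy\in\mathfrak gy .$$
Writing $\partial_{ij}$ for the derivative in $\xi_{ij}$, we have $\partial_{ij}(R_Ly)=R_Le_{ij}$ for $i<L$.

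*Lemma A*

Outside a negligible event, $\sum_{i<L}\sum_j\langle e_{ij},w\rangle^2\ge|\Pi_yw|^2$ for all $w$. The law of $R_Ly$ is within $C\varepsilon^{1/4}$, in total variation, of the invariant probability on $SU(N)y$. □

*Proof*

For $w_0=w\in\mathfrak gy$, define the Kaczmarz iteration
$$\Xi_{ij}=\varepsilon\langle e_{ij},w_i\rangle,\qquad w_{i+1}=w_i-\sum_j\Xi_{ij}e_{ij}.$$
Then $|w_{i+1}|^2\le|w_i|^2-|\Xi_i|^2/\varepsilon$. The linear maps $\Phi w=w_L$ and $\mathcal Xw=\Xi$ satisfy
$$\|\mathcal X\|\le\sqrt\varepsilon,\qquad\sum_{i,j}(\mathcal Xw)_{ij}e_{ij}=(I-\Phi)w .$$
Diagonalizing $A_\xi$ shows that $(\Theta_j,\Theta_j)\ge(\sin1)^2(B_j,B_j)$. As in (4.7),
$$\sum_{i\le i'<i+2\ell}\ \sum_j\langle e_{i'j},w_i\rangle^2\le\frac3\varepsilon\big(|w_i|^2-|w_{i+2\ell}|^2\big).$$
By Lemma 2.1, the left side has conditional mean at least $\ell\beta|w_i|^2/(8d)$. Iterating and summing over an orthonormal basis, we find that $\mathbb E\|\Phi\|_F^2\le4d\,e^{-c\varepsilon\beta L/d}$, which is negligible.

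When $\|\Phi\|\le\frac12$, the vector $\hat\Xi=\mathcal X(I-\Phi)^{-1}w$ satisfies
$$\sum_{i,j}\hat\Xi_{ij}e_{ij}=w,\qquad|\hat\Xi|\le|w|.\tag{1}$$
The Cauchy-Schwarz inequality gives the first assertion.

Every point of $SU(N)y$ is $e^Xy$ for some $X\in\mathfrak g$ with $\|X\|\le2\pi$. For $s\in[0,1]$, replace each $R_i$ by $R_ie^{sX}$. The preceding estimates are unchanged. Take $w=Xy$, so that $\partial_s(R_Ly)=R_Lw$. Let $\chi$ be a fixed smooth cutoff function of $\|\Phi\|_F^2$, equal to $1$ below $\frac18$ and to $0$ above $\frac14$. Set
$$\operatorname{div}\Xi=\sum_{i,j}\Big(\partial_{ij}\Xi_{ij}+\frac{p'}{p}(\xi_{ij})\,\Xi_{ij}\Big).$$
The density $p$ vanishes at $\pm\frac12$, and $p'/p$ has finite second moment. For smooth $f$ with $|f|\le1$, (1) and integration by parts give
$$\frac d{ds}\mathbb E\big(\chi f(R_Ly)\big)=\mathbb E\Big(f(R_Ly)\big(\partial_s\chi-\operatorname{div}(\chi\hat\Xi)\big)\Big).\tag{2}$$

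We first estimate the divergence of $\Xi=\mathcal Xw$. Since $w_i$ does not depend on $\xi_i$, it equals $\sum_i\zeta_i$, where
$$\zeta_i=\varepsilon\langle R_i^*\Theta(\xi_i)R_iy,w_i\rangle,\qquad\Theta(\xi)=\sum_j\Big(\partial_j\Theta_j+\frac{p'}p(\xi_j)\Theta_j\Big).$$
We have $\mathbb E\Theta=0$ and $\mathbb E\|\Theta\|^2\le C$, so the $\zeta_i$ are orthogonal. For $i\ge\ell$, replace $w_i$ by $w_{i-\ell}$ and use Lemma 2.1. This gives $\mathbb E\zeta_i^2\le C\varepsilon^2(1/d+\mathbb E|w_i-w_{i-\ell}|^2)$. Since $\sum|\Xi_i|^2\le C\varepsilon$,
$$\mathbb E(\operatorname{div}\Xi)^2\le C\varepsilon^2(\ell+L/d+\ell^2\varepsilon)\le C\varepsilon^{1/2}.\tag{3}$$

The maps $\Phi$ and $\mathcal X$ are built from products of at most $L$ contractions, whose first two derivatives in any one variable are bounded by $C$. The corresponding derivatives of $\Phi$ and $\mathcal X$ are therefore bounded by $L^C$. Hence $\mathbb E(1-\chi)$ and $\mathbb E|\partial_s\chi|$ are negligible. One integration by parts gives
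$$\mathbb E\|\partial_{ij}\Phi\|_F^2\le L^C\big(\mathbb E\|\Phi\|_F^2\big)^{1/2},$$
which is negligible too.

Finally, $\chi\hat\Xi-\Xi=\mathcal X\Psi(\Phi)w$, where $\Psi(\Phi)=\chi(I-\Phi)^{-1}-I$ vanishes at $\Phi=0$ and has derivative at most $L^C$. So $\mathbb E|\operatorname{div}(\chi\hat\Xi-\Xi)|$ is negligible.

By (2) and (3), the mean of $f$ at time $L$ changes by at most $C\varepsilon^{1/4}$ when the initial point $y$ is replaced by any other point of its orbit. Averaging that point over the invariant probability proves the second assertion. □
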